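\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Eigenvector and matrix--vector complexity of nonconvex minimization over high-dimensional spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a possibly nonconvex function with bounded, Lipschitz continuous gradient over the $n\times n$ positive semidefinite matrices of unit trace. To reach a projected gradient residual $\eps$, gradient projection with truncated eigendecompositions takes $O(\eps^{-2})$ iterations, with $O(\eps^{-2})$ eigenvectors per iteration and $O(\eps^{-1}\log(n/\eps))$ Lanczos steps per eigenvector. We prove that, when $n$ exceeds a polynomial in $1/\eps$, the product of these costs is optimal up to the logarithm. Every randomized method that accesses the gradient through matrix--vector products at feasible points needs $\Omega(\eps^{-5})$ products in the worst case. A method that receives exact eigenvectors, and builds its queries from the vectors and gradients already used, needs $\Omega(\eps^{-4})$ eigenvectors, which is tight. For a Frank--Wolfe gap $\kappa$, the corresponding complexities are $\kappa^{-5/2}$, up to a logarithm, and $\kappa^{-2}$.
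\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:P}
\min\{f(X):~X\in C\},\qquad C:=\{X\in\Sy^n:~X\succeq0,~\tr X=1\},
\end{equation}
where $\Sy^n$ is the space of real symmetric $n\times n$ matrices and $f:\Sy^n\to\R$ is continuously differentiable, but need not be convex. The set $C$ is the spectrahedron, and $f^*$ stands for the optimal value. We ask how much linear algebra is needed to find an approximate stationary point when $n$ is too large for a full eigendecomposition.

There are several ways to avoid that decomposition. The Frank--Wolfe method uses one eigenvector per iteration \cite{Hazan,Jaggi,Lacoste}, and its sliding variant uses each gradient for many eigenvector computations \cite{Qu}. The Burer--Monteiro approach works with a thin factor of $X$ \cite{BM}. Allen-Zhu, Hazan, Hu and Li \cite{AZ} use the $p$ leading spectral directions in each step; see \cite{Garber} for recent progress on the convex case. Aguiar, Ferreira and Prudente \cite{AFP} introduced a gradient projection method with a relative error tolerance, called GInexPM. On the spectrahedron it raises the rank $p$ of a truncated projection until the tolerance is met. Without convexity, they bound the number of outer iterations by $O(\eps^{-2})$, and on least squares problems they report large savings over exact projections.

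A bound on outer iterations does not settle the total cost. As the steps become short, the tolerance becomes tight, so both the rank and the work per eigenvector may grow. Multiplying the worst cases gives about $\eps^{-5}$ matrix--vector products. One could hope for much less: consecutive gradients are close, eigenvectors can be reused, and a Krylov space can serve several eigenvectors. We show that in the worst case no such device improves the exponent.

The closest lower bounds treat these costs separately. Carmon, Duchi, Hinder and Sidford \cite{Carmon} proved that $\Omega(\eps^{-2})$ gradients are needed in unconstrained nonconvex minimization. The bounds of \cite{Jaggi,Lan,GL} count linear minimizations for convex objectives, and \cite{BK} contains a bound on stochastic gradients for the Frank--Wolfe gap. The works \cite{SER,Zhang} count matrix--vector products for the leading eigenspace, or a low-rank approximation, of one fixed matrix. These results cannot simply be composed. The set $C$ is known to the method, and the gradient changes only by $O(\eps)$ in Frobenius norm along a step of length $\eps$. A hard instance must fit a new eigenvalue problem of rank $\eps^{-2}$ into each such change, with only one unit of trace to distribute.

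\textit{Contributions:} Suppose that on $C$ the gradient is $L$-Lipschitz in Frobenius norm and bounded by $G$ in spectral norm, and that $f(X^0)-f^*\le\Delta$. Assume that $\Delta\le L\le G$, that $\eps^2/(L\Delta)$ is below a universal constant, and that $n$ exceeds a polynomial in $G/\eps$. For the oracles of Definition~\ref{def:oracle}, we prove that every randomized method needs
\[
\Omega\Big(\frac{L\Delta}{\eps^2}\cdot\frac{L^2}{\eps^2}\Big)\ \text{eigenvectors},
\qquad\text{respectively}\qquad
\Omega\Big(\frac{L\Delta}{\eps^2}\cdot\frac{L^2}{\eps^2}\cdot\frac{\sqrt{GL}}{\eps}\Big)\ \text{matrix--vector products},
\]
to reach residual $\eps$ (Theorem~\ref{th:main}). Gradient projection with truncated projections attains the first bound, and it attains the second up to a logarithmic factor. In particular, GInexPM with suitable parameters uses an optimal number of eigenvectors. The same instances show that the Frank--Wolfe method with the Lanczos procedure is optimal, up to a logarithm, for the Frank--Wolfe gap.

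The upper bounds follow from standard arguments, and the new results are the lower bounds. Their proof borrows four ideas. Hiding random directions behind flat parts of a function comes from \cite{WS,Carmon}. Bounding Krylov methods by polynomial approximation is classical \cite{Nem}. Rotation invariance was used in \cite{Chewi} to reduce adaptive methods to Krylov methods, and a determinant measures progress in \cite{SER}. The reduction of \cite{Chewi} squares the number of products, so we use a version that preserves this number.

\textit{Content of the paper:} Section~\ref{sec:prel} defines the oracles and bounds the error of a truncated projection. Section~\ref{sec:up} gives the upper bounds. In Section~\ref{sec:low} we analyze one hard eigenvalue problem, link many copies of it in one objective function, and deduce the lower bounds. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prel}
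We write $\langle A,B\rangle=\tr(A^TB)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_2$ denotes the spectral norm. The eigenvalues of $A\in\Sy^n$ are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, and ${\cal P}_C$ is the exact projection onto $C$. All projectors are orthogonal. From here on, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

Given $X^0\in C$ and $0<\Delta\le L\le G$, let ${\cal F}$ be the class of continuously differentiable functions $f:\Sy^n\to\R$ such that
\[
\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|,\quad \|\nabla f(X)\|_2\le G\quad\forall~X,Y\in C,\qquad f(X^0)-f^*\le\Delta .
\]
Stationarity of $X\in C$ is measured by the residual or by the Frank--Wolfe gap:
\[
\res(X):=L\big\|X-{\cal P}_C(X-\nabla f(X)/L)\big\|,\qquad \gap(X):=\max_{Y\in C}\langle\nabla f(X),X-Y\rangle .
\]
Taking $Y={\cal P}_C(X-\nabla f(X)/L)$ and using the variational inequality of the projection, we get
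\begin{equation}\label{eq:gapres}
\res(X)^2\le L\gap(X).
\end{equation}
We need the following result of Kuczy\'nski and Wo\'zniakowski \cite[Theorem~4.2]{KW}.

\begin{theorem}\label{th:KW}
Let $A\in\Sy^n$ be positive definite, $\theta\in(0,1)$, and $v$ a uniformly distributed unit vector. The largest Rayleigh quotient of $A$ on $\spn\{v,Av,\dots,A^{k-1}v\}$ is less than $(1-\theta)\lambda_1(A)$ with probability at most $1.648\sqrt n\,e^{-\sqrt\theta(2k-1)}$.
\end{theorem}

\subsection{Oracles}
A \emph{method} knows $n$, $L$, $G$, $\Delta$, $X^0$ and the target accuracy. It may use randomness and arbitrary measurable computations. It learns about $f$ through calls of one of the two kinds below, and finally returns a point of $C$.

\begin{definition}\label{def:oracle}
At its $k$-th call the method submits $X_k\in C$ and $v_k\in\R^n$. A matrix $A\in\Sy^n$ is \emph{available} if, for some $\mu\in\R$, the range of $A-\mu I$ lies in the span of the range of $X^0$, the vectors $v_1,\dots,v_k$, and the vectors returned by earlier calls.
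\begin{itemize}
\item[(a)] A \emph{product call} accepts any $X_k\in C$ and returns $\nabla f(X_k)v_k$. If $X_k$ is available, it also returns $f(X_k)$.
\item[(b)] An \emph{eigenvector call} requires $X_k$ to be available. The method also submits an index $i$, an available matrix $A$ and numbers $c_1,\dots,c_k$. With $M:=A+\sum_{l\le k}c_l\nabla f(X_l)$, the call returns $f(X_k)$, $\lambda_i(M)$, and the projection of $v_k$ onto the eigenspace of $\lambda_i(M)$.
\end{itemize}
\end{definition}

\begin{remark}\label{re:oracle}
With independent Gaussian vectors, the eigenvector calls for $i=1,\dots,p$ almost surely yield $p$ leading eigenpairs of $M$, after orthonormalization. So (b) covers truncated projections and Frank--Wolfe steps. Oracle (a) covers Lanczos and block Lanczos procedures with any warm start or recycling, and randomized range sketches of the gradient. It also covers first-order Burer--Monteiro methods with $\|U\|=1$, since the gradient of $U\mapsto f(UU^T)$ is $2\nabla f(UU^T)U$.
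\end{remark}

\subsection{Truncated projection}
Let $V\in\Sy^n$ have orthonormal leading eigenvectors $q_1,\dots,q_p$, and let $w$ be the projection of $(\lambda_1(V),\dots,\lambda_p(V))$ onto the unit simplex of $\R^p$. The truncated projection used in \cite{AZ,AFP} is $W_p:=\sum_{i\le p}w_iq_iq_i^T$. In particular, $W_n={\cal P}_C(V)$.

\begin{lemma}\label{le:trunc}
For all $Y\in C$, we have $\langle V-W_p,Y-W_p\rangle\le1/p$.
\end{lemma}
\begin{proof}
We may assume $p<n$. There is $\vartheta$ with $w_i=(\lambda_i(V)-\vartheta)_+$ for $i\le p$. The eigenvalues of $V-W_p$ are $\min\{\lambda_i(V),\vartheta\}$ for $i\le p$ and $\lambda_i(V)$ for $i>p$. Also, $\langle V-W_p,W_p\rangle=\vartheta$. So the left side is at most $(\lambda_{p+1}(V)-\vartheta)_+\le w_p\le1/p$.
\end{proof}

\section{Gradient projection employing truncated projections}\label{sec:up}
The following variant of the constant step size method of \cite{AFP} fixes the rank in advance and accepts approximate eigenvectors.

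\begin{algorithm}[H]\caption{Gradient projection with truncated projections}\label{alg}
\begin{algorithmic}
\State \textbf{Step 0:} Set $\xi:=\eps^2/(256L^2)$, $p:=\min\{n,\lceil1/\xi\rceil\}$ and $k=0$.
\State \textbf{Step 1:} For $V:=X^k-\nabla f(X^k)/L$, find orthonormal $q_1,\dots,q_p$ with $\theta_i:=\langle q_i,Vq_i\rangle\ge\lambda_i(V)-\xi$. Let $w$ be the projection of $(\theta_1,\dots,\theta_p)$ onto the unit simplex, and set $W:=\sum_iw_iq_iq_i^T$.
\State \textbf{Step 2:} If $\|W-X^k\|\le\eps/(2L)$, {\bf return} $X^k$. Otherwise set $X^{k+1}:=W$, increase $k$ by one, and repeat \textbf{Step 1}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:up}
Let $f\in{\cal F}$ and $0<\eps\le\sqrt{L\Delta}$. Algorithm~\ref{alg} returns a point with $\res\le\eps$ within $16L\Delta/\eps^2+1$ iterations. It can be implemented with $O(L^3\Delta\eps^{-4})$ eigenvector calls or, with success probability at least $9/10$, with $O\big(L^{7/2}G^{1/2}\Delta\,\eps^{-5}\log(2nL/\eps)\big)$ product calls.
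\end{theorem}
\begin{proof}
Let $W^*:={\cal P}_C(V)$ and $\psi(Y):=\frac12\|Y-V\|^2-\frac12\|X^k-V\|^2$. For $Y\in C$,
\begin{equation}\label{eq:model}
f(Y)\le f(X^k)+L\psi(Y),\qquad \psi(Y)\ge\psi(W^*)+\tfrac12\|Y-W^*\|^2 .
\end{equation}
Up to an additive constant, $\psi(W)$ is the minimum of $\frac12\|w\|^2-\sum_i\theta_iw_i$ over the simplex, and $\psi(W_p)$ is the same minimum with $\lambda_i(V)$ in place of $\theta_i$. Together with Lemma~\ref{le:trunc} and the convexity of $\psi$, this gives $\psi(W)\le\psi(W_p)+\xi\le\psi(W^*)+2\xi$. By \eqref{eq:model}, $\|W-W^*\|\le\eps/(8L)$, so the returned point has residual at most $\eps$.

If the algorithm does not stop, then $\|W^*-X^k\|\ge3\eps/(8L)$. Taking $Y=X^k$ in \eqref{eq:model} gives $\psi(W^*)\le-9\eps^2/(128L^2)$. Hence $\psi(W)\le-\eps^2/(16L^2)$, and $f$ decreases by at least $\eps^2/(16L)$. This proves the iteration bound, and the number of eigenvector calls follows from Remark~\ref{re:oracle}.

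For product calls, note that the spectrum of $V+(2G/L)I$ lies in $[G/L,4G/L]$. To obtain $q_i$, apply Theorem~\ref{th:KW} with $\theta=\xi L/(4G)$ to the compression of this matrix to $\{q_1,\dots,q_{i-1}\}^\perp$. By the Courant--Fischer theorem, the largest Rayleigh quotient of $V$ on that subspace is at least $\lambda_i(V)$. So a successful run gives $\theta_i\ge\lambda_i(V)-\xi$. By a union bound over the $O(L^4/\eps^4)$ runs, $O(\sqrt{GL}\,\eps^{-1}\log(2nL/\eps))$ products per run suffice.
\end{proof}

\begin{remark}\label{re:AFP}
The eigenvector bound also holds for \cite[Algorithms 1 and 3]{AFP}. Take $\gamma_1=\gamma_2=0$, $\gamma_3=1/8$, $\bar\gamma=1/4$, the tolerance $\gamma_3\|W-X^k\|^2$ and $\alpha=1/(4L)$. Start each inner loop at $p=1$ and keep the computed eigenpairs, so that each trial rank costs two calls. While $\res(X^k)>\eps$, the exact step $W^*$ satisfies $\|W^*-X^k\|\ge\alpha\eps$. If $W\in C$ and $\langle V-W,Y-W\rangle\le e$ for all $Y\in C$, then $\|W-W^*\|^2\le e$. Hence every accepted step has length at least $\alpha\eps/2$, and by Lemma~\ref{le:trunc} any rank $p\ge16/(\alpha\eps)^2$ is accepted. By \cite[Lemma~4]{AFP}, an iterate with $\res\le\eps$ appears within $O(L\Delta/\eps^2)$ iterations, and thus within $O(L^3\Delta/\eps^4)$ calls.
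\end{remark}

For the gap we record the usual Frank--Wolfe estimate; see \cite{Lacoste}.

\begin{proposition}\label{pr:FW}
Let $f\in{\cal F}$ and $0<\kappa\le\Delta$. With probability at least $3/4$, a point with $\gap\le\kappa$ can be found using $O(L\Delta\kappa^{-2})$ eigenvector calls, or using $O\big(L\Delta G^{1/2}\kappa^{-5/2}\log(2nL/\kappa)\big)$ product calls.
\end{proposition}
\begin{proof}
Set $\alpha:=\kappa/(20L)$ and $X^{k+1}:=(1-\alpha)X^k+\alpha qq^T$, where the unit vector $q$ satisfies $\langle q,\nabla f(X^k)q\rangle\le\lambda_n(\nabla f(X^k))+\kappa/20$. Then
\[
f(X^{k+1})\le f(X^k)-\alpha\big(\gap(X^k)-\kappa/20\big)+L\alpha^2 .
\]
The average gap over $\lceil400L\Delta/\kappa^2\rceil$ iterations is therefore at most $3\kappa/20$. Return a random iterate and use Markov's inequality. With product calls, obtain each $q$ from Theorem~\ref{th:KW} applied to $2GI-\nabla f(X^k)$, with total failure probability at most $1/10$.
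\end{proof}

\section{Lower bounds for all methods}\label{sec:low}
The hard instance has $T$ stages. In each stage, the gradient displays $p$ hint vectors that have small components in the kernel of a fixed ill-conditioned matrix. The hints of the next stage appear only after many of these kernel components have been isolated. Throughout this section, $p\ge1$ is an integer and
\begin{equation}\label{eq:par}
\delta:=\frac1{16p},\qquad \eta:=2^{-15},\qquad \gamma:=\frac{4\delta}{\eta},\qquad \Gamma\ge4\gamma,\qquad J:=\Big\lfloor\frac p{20}\sqrt{\Gamma/\gamma}\Big\rfloor+1 .
\end{equation}

\subsection{The cost of one stage}
The map $\sigma(z):=\frac{\Gamma+\gamma}2-\frac{\Gamma-\gamma}4(z+z^{-1})$ sends the unit circle onto $[\gamma,\Gamma]$. It vanishes at $z_0:=(\sqrt\Gamma-\sqrt\gamma)/(\sqrt\Gamma+\sqrt\gamma)$, and $\log(1/z_0)\le3\sqrt{\gamma/\Gamma}$ because $\Gamma\ge4\gamma$. Let $\nu$ be the image under this map of the Poisson probability measure on the circle with pole $z_0$.

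A space ${\cal L}_j$ of $\R^p$-valued polynomials in $\sigma$ is \emph{built with $j$ multiplications} if ${\cal L}_0$ consists of the constants and ${\cal L}_i={\cal L}_{i-1}+\spn\{\sigma\pi_i\}$, with $\pi_i\in{\cal L}_{i-1}$, for $i=1,\dots,j$. The next lemma shows that multiplications cannot be usefully shared among many vectors.

\begin{lemma}\label{le:poly}
Let $j<J$ and $k\ge p/4$. If $\Phi$ is a $p\times k$ matrix with columns in ${\cal L}_j$ and $\Phi(0)^T\Phi(0)=I$, then $\int\|\Phi\|^2d\nu>k/4$.
\end{lemma}
\begin{proof}
We first claim that $\deg\det(A\Psi)\le j$ for every real $k\times p$ matrix $A$ and every $p\times k$ matrix $\Psi$ with columns in ${\cal L}_j$. This is clear for $j=0$. For $j\ge1$, write $\Psi=\Psi'+\sigma\pi_jc^T$, where $c\in\R^k$ and $\Psi'$ has columns in ${\cal L}_{j-1}$. Let $\Psi'_i$ be $\Psi'$ with its $i$-th column replaced by $\pi_j$. Since the determinant is multilinear and alternating,
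\[
\det(A\Psi)=\det(A\Psi')+\sigma\sum_ic_i\det(A\Psi'_i),
\]
and the claim follows by induction.

Thus $\varphi:=\det(\Phi(0)^T\Phi)$ has degree at most $j$, and $\varphi(0)=1$. The arithmetic--geometric mean inequality for the squared singular values gives $|\varphi|^{2/k}\le\|\Phi\|^2/k$ on $\R$. The function $z^j\varphi(\sigma(z))$ is a polynomial in $z$, so the logarithm of its modulus is subharmonic. Evaluating at $z_0$ gives $j\log z_0\le\int\log|\varphi|\,d\nu$. By Jensen's inequality and \eqref{eq:par},
\[
\frac1k\int\|\Phi\|^2d\nu\ge z_0^{2j/k}\ge e^{-6/5}>\frac14 .\qedhere
\]
\end{proof}

Let $\sigma_1,\dots,\sigma_J\in[\gamma,\Gamma]$ and $\nu_1,\dots,\nu_J>0$ be the nodes and weights of the Gaussian quadrature for $\nu$, which is exact up to degree $2J-1$. For $m\ge p$, consider $\R^d=\R^{J+1}\otimes\R^m$, whose factors have canonical bases $e_0,\dots,e_J$ and $\bar e_1,\dots,\bar e_m$. Define the unit vector $\beta:=\sqrt\eta\,e_0+\sum_{j=1}^J\sqrt{(1-\eta)\nu_j}\,e_j$, the \emph{hints} $h_i:=\beta\otimes\bar e_i$ for $i\le p$, and
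\[
\bar D:=\diag(0,\sigma_1,\dots,\sigma_J)\otimes I_m,\qquad \bar B:=\sum_{i\le p}h_ih_i^T,\qquad \bar E:=e_0e_0^T\otimes\sum_{i\le p}\bar e_i\bar e_i^T .
\]
Both $\bar B$ and $\bar E$ are projectors of rank $p$. Since $\langle\beta,x\rangle^2\le2\eta x_0^2+2\sum_{j\ge1}x_j^2$, we have
\begin{equation}\label{eq:DBE}
0\preceq\bar D\preceq\Gamma I,\qquad \bar D\bar E=0,\qquad \tfrac\gamma2\bar E\bar B\bar E=2\delta\bar E,\qquad \bar D-\tfrac\gamma2\bar B\succeq-4\delta\bar E .
\end{equation}
For a projector $E$, let $\rho(X,E)$ be the distance from $X$ to the closed convex set of symmetric matrices $Y$ with $EYE\succeq\delta E$.

Consider the following game. A Haar distributed orthogonal $d\times d$ matrix $Q$ is hidden from a randomized player. The player knows the restriction of $Q$ to a subspace $K$, initially $\{0\}$, and has three moves.
\begin{itemize}
\item[(M1)] Choose any $v\in\R^d$, learn $Qv$, and add $v$ to $K$.
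\item[(M2)] Choose $y$ in the smallest $\bar D$-invariant subspace containing $QK$, learn $Q^Ty$, and add it to $K$. This move is a \emph{multiplication} if $y\in\bar D(QK)$.
\item[(M3)] Learn $Q^Th_1,\dots,Q^Th_p$ and add them to $K$. This move is made at most once.
\end{itemize}
At the end, the player outputs $X\in\Sy^d$ with $X\succeq0$ and $\tr X\le1$.

\begin{lemma}\label{le:game}
Suppose that the player makes at most $\ell\ge1$ moves, that $m\ge2(\ell+p)$, and that one of the following holds:
\begin{itemize}
\item[(a)] all moves (M2) are multiplications, and fewer than $J$ of them follow (M3);
\item[(b)] fewer than $p/4$ moves (M2) follow (M3).
\end{itemize}
Then $\rho(X,Q^T\bar EQ)\ge\delta\sqrt p/2$, except with probability at most $2^{16}(J+1)p\ell/m$.
\end{lemma}
\begin{proof}
By invariance of the Haar measure and induction on the moves, the conditional law of $Q$ given the history is uniform on the orthogonal matrices with the known restriction to $K$. In a move (M1) with $v\notin K$, the component of $Qv$ orthogonal to $QK$ is therefore uniform on a sphere of $(QK)^\perp$. We may generate it by rescaling the projection of a fresh standard Gaussian vector onto $(QK)^\perp$. So the game can be realized with independent standard Gaussian vectors $g_1,\dots,g_\ell$ such that $Qv\in QK+\spn\{g_i\}$ whenever the $i$-th move is of type (M1).

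Write $g_i=\sum_je_j\otimes g_{ij}$, and put
\[
{\cal W}:=\spn\{e_j\otimes g_{ij}:~i\le\ell,~0\le j\le J\},\qquad {\cal V}:=\R^{J+1}\otimes\spn\{\bar e_1,\dots,\bar e_p\}.
\]
The space ${\cal W}$ is $\bar D$-invariant and contains every $g_i$. The projectors onto these two spaces satisfy $\mathbb E\|\Pi_{\cal V}\Pi_{\cal W}\|^2=(J+1)p\ell/m$. Hence, except with probability at most $(J+1)p\ell/(\eta m)$,
\begin{equation}\label{eq:orth}
\|\Pi_{\cal V}w\|\le\sqrt\eta\,\|w\|\qquad\forall~w\in{\cal W}.
\end{equation}

Assume \eqref{eq:orth}. For an $\R^p$-valued polynomial $\pi$ of degree less than $J$, with components $\pi^i$, set $h(\pi):=\sum_i\pi^i(\bar D)h_i\in{\cal V}$. By the definition of $\beta$ and the exactness of the quadrature,
\[
\|\bar Eh(\pi)\|^2=\eta\|\pi(0)\|^2,\qquad \|h(\pi)\|^2\ge(1-\eta)\int\|\pi\|^2d\nu .
\]
Let $x=h(\pi)+w$ with $w\in{\cal W}$. By \eqref{eq:orth}, both $\|h(\pi)\|$ and $\|w\|$ are at most $2\|x\|$, and so $\|\bar Ew\|\le\|x\|/32$. If $\|\bar Ex\|>\|x\|/16$, it follows that $\sqrt\eta\|\pi(0)\|>\|x\|/32\ge\|h(\pi)\|/64$. As $\eta=2^{-15}$, we conclude that
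\begin{equation}\label{eq:filter}
\|\bar Ex\|>\|x\|/16\quad\Longrightarrow\quad \pi(0)\ne0\ \text{ and }\ \int\|\pi\|^2d\nu\le\|\pi(0)\|^2/4 .
\end{equation}

Let $k:=\lceil p/4\rceil$. Suppose that, at the end of the game, $QK$ has a $k$-dimensional subspace ${\cal S}$ whose nonzero vectors all satisfy $\|\bar Ex\|>\|x\|/16$. Note that $QK\subset{\cal W}$ as long as (M3) has not been made.

In case (a), we have $\bar D(h(\pi)+w)=h(\sigma\pi)+\bar Dw$. By induction on the moves, $QK\subset h({\cal L}_j)+{\cal W}$ for a space ${\cal L}_j$ built with $j<J$ multiplications. Choose a linear map $x\mapsto\pi_x\in{\cal L}_j$ on ${\cal S}$ with $x-h(\pi_x)\in{\cal W}$. By \eqref{eq:filter}, the map $x\mapsto\pi_x(0)$ is injective, so it sends some basis of ${\cal S}$ to orthonormal vectors. The corresponding polynomials form a matrix $\Phi$ with $\Phi(0)^T\Phi(0)=I$ and $\int\|\Phi\|^2d\nu\le k/4$. This contradicts Lemma~\ref{le:poly}.

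In case (b), $QK$ lies in the sum of $h({\cal L}_0)+{\cal W}$ and a space of dimension less than $k$. So ${\cal S}$ contains a nonzero vector $h(\pi)+w$ with $\pi$ constant. This contradicts \eqref{eq:filter}.

Let $E:=Q^T\bar EQ$, and let $\Pi$ be the projector onto the final $K$. We have shown that, under \eqref{eq:orth}, fewer than $k$ singular values of $E\Pi$ exceed $1/16$. Then there is a projector $E'\preceq E$ of rank at least $3p/4$ with $\|E'\Pi\|_2\le1/16$.

Given the history alone, $Q$ maps $K^\perp$ onto $(QK)^\perp$ by a uniform isometry. Therefore $\mathbb E\|X^{1/2}(I-\Pi)E\|^2\le p/(d-\ell-p)\le2p/m$. This squared norm is thus at most $1/256$, except with probability at most $512p/m$. Outside the two exceptional events,
\[
\tr(E'X)\le2\|X^{1/2}\Pi E'\|^2+2\|X^{1/2}(I-\Pi)E\|^2\le\frac1{64}=\frac{\delta p}4 .
\]
If $EYE\succeq\delta E$, then $\sqrt p\,\|Y-X\|\ge\tr(E'(Y-X))\ge3\delta p/4-\delta p/4$. This proves the lemma.
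\end{proof}

\subsection{The objective function}
Split $\R^n$ into mutually orthogonal coordinate subspaces $U_0,\dots,U_T$ and $H_0,\dots,H_T$. Here $U_0$ is spanned by a unit vector $u_0$, $\dim H_0=p$, and $\dim U_t\ge d=\dim H_t$ for $t\ge1$. Let $P$ be the projector onto $\bigoplus_tU_t$, let $P':=I-P$, and let $E_0$ be the projector onto $H_0$. The starting point is
\[
X^0:=\tfrac14u_0u_0^T+\tfrac3{4p}E_0 .
\]
For $t=1,\dots,T$, choose a unit vector $u_t\in U_t$ and an orthogonal matrix $Q_t$ on $H_t$. Let $D_t$, $B_t$, $E_t$ be $Q_t^T\bar DQ_t$, $Q_t^T\bar BQ_t$, $Q_t^T\bar EQ_t$, extended by zero to $\R^n$, and set $D:=\sum_tD_t$.

Fix smooth nondecreasing functions $s,r:\R\to[0,\infty)$ such that $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$, $r'$ has compact support, and $r'\ge40$ on $[-1,3]$. Put
\begin{equation}\label{eq:a}
a:=\omega\sqrt\delta,\qquad \omega:=\big(20480\,\sup r\,\sup s'\big)^{-1}.
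\end{equation}
Then $\omega$ is universal and $a\le\sqrt\delta/4=\delta\sqrt p$. Write $X_{00}:=\langle u_0,Xu_0\rangle$ and, for $t=1,\dots,T$,
\[
\zeta_t:=\frac{\langle u_t,Xu_0\rangle}a,\qquad y_t:=\langle B_t,X\rangle,\qquad o_t:=s\Big(2-\frac{8\rho(X,E_t)^2}{\delta^2p}\Big).
\]
We use the conventions $\zeta_0:=3$ and $\zeta_{T+1}:=y_{T+1}:=0$, and set $\chi_t:=s(\zeta_{t-1}-2)-s(\zeta_t-2)$. The objective is
\begin{align}
F(X):={}&\langle P+D,X\rangle-2X_{00}+2X_{00}^2+\tfrac12\|X-PXP\|^2\notag\\
&-a^2\sum_{t=1}^Tr(\zeta_t)\big[o_t+s(\zeta_t-1)+s(\zeta_{t+1}-1)\big]-\frac\gamma2\sum_{t=1}^T\big[\chi_ty_t+s(\zeta_t-2)\big].\label{eq:F}
\end{align}
The variable $\zeta_t$ records that stage $t$ is complete. It is an off-diagonal entry, so this record uses only $O(\delta)$ of the trace. The switch $\chi_t$ turns on the hints of the current stage. They draw trace into the range of $E_t$, which opens the gate $o_t$ and raises $\zeta_t$. The hints then turn off, and that trace is free for the next stage.

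The squared distance to a closed convex set is continuously differentiable, and hence so is $F$. Its gradient is
\begin{equation}\label{eq:grad}
\nabla F(X)=P+D+(4X_{00}-2)u_0u_0^T+(X-PXP)-\sum_t\frac{b_t}2(u_tu_0^T+u_0u_t^T)-\frac\gamma2\sum_t\chi_tB_t-Z,
\end{equation}
where $Z:=a^2\sum_tr(\zeta_t)\nabla o_t$ and
\begin{align*}
b_t:={}&a\,r'(\zeta_t)\big[o_t+s(\zeta_t-1)+s(\zeta_{t+1}-1)\big]+a\,s'(\zeta_t-1)\big[r(\zeta_t)+{\bf 1}_{t\ge2}\,r(\zeta_{t-1})\big]\\
&+\frac\gamma{2a}s'(\zeta_t-2)\big[1-y_t+y_{t+1}\big].
\end{align*}
On $C$ we have $y_t\ge0$ and $\sum_ty_t\le1$, so all three terms of $b_t$ are nonnegative.

\begin{lemma}\label{le:smooth}
There is a universal $L_0\ge1$ such that $\nabla F$ is $L_0$-Lipschitz on $C$, $\|\nabla F\|_2\le\Gamma+L_0/2$ on $C$, and $F(X^0)-\min_CF\le L_0T\delta$.
\end{lemma}
\begin{proof}
The first line of \eqref{eq:F} has an $O(1)$-Lipschitz gradient. Let $A_tX$ collect $y_t/\sqrt p$, $E_tXE_t$, and the entries $\langle u_j,Xu_0\rangle$ with $1\le j\le T$ and $|j-t|\le1$. The maps $A_t$ are linear, and $\sum_t\|A_tX\|^2\le5\|X\|^2$. The second line of \eqref{eq:F} has the form $\sum_t\phi_t(A_tX)$, so it suffices to show that each $\nabla\phi_t$ is $O(1)$-Lipschitz on the convex set $A_t(C)$.

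The gate $o_t$ depends only on $E_tXE_t$. Let $N_t(X)$ be $X$ minus its projection onto the set defining $\rho(X,E_t)$, divided by $\delta\sqrt p=\sqrt\delta/4$. The map $N_t$ is $(4/\sqrt\delta)$-Lipschitz, and
\begin{equation}\label{eq:gate}
\nabla o_t=-\frac{64}{\sqrt\delta}\,s'\big(2-8\|N_t\|^2\big)N_t .
\end{equation}
The map $N\mapsto s'(2-8\|N\|^2)N$ is bounded and Lipschitz, with universal constants. So $\nabla o_t$ is $O(\delta^{-1/2})$ in norm and $O(\delta^{-1})$-Lipschitz. Every other factor in $\phi_t$, including $y_t$, is also $O(1)$ on $A_t(C)$, with a gradient that obeys the same two bounds. The coefficients $a^2$ and $\gamma/2$ are $O(\delta)$. The product rule now shows that $\nabla F$ is $O(1)$-Lipschitz on $C$.

At $X^0$ we have $b_t=0$, $Z=0$ and $\chi_t={\bf 1}_{t=1}$. Thus $\|\nabla F(X^0)\|_2\le\Gamma+O(1)$, and such a bound extends to $C$ because $C$ has diameter $\sqrt2$. Finally, $F(X^0)=-1/8+9\delta/2$, whereas $F(X)\ge-X_{00}+2X_{00}^2-O(T\delta)\ge-1/8-O(T\delta)$ on $C$. A large enough $L_0$ satisfies all three claims.
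\end{proof}

Next we show that every nearly stationary point has completed all the stages.

\begin{lemma}\label{le:stat}
There is a universal $c_0\in(0,1]$ with the following property. Let $T\ge1$ and $T\delta\le c_0$. If $X\in C$ minimizes $\langle\nabla F(X)+R,\cdot\rangle$ over $C$ for some $R\in\Sy^n$ with $\|R\|\le a/20$, then $\zeta_T>3$ at $X$.
\end{lemma}
\begin{proof}
We decrease $c_0$ finitely many times below; note that $\delta\le c_0$. With $\lambda:=\lambda_n(\nabla F(X)+R)$, the hypothesis says that
\[
S:=\nabla F(X)+R-\lambda I\succeq0,\qquad SX=0 .
\]
If $\nabla o_t\ne0$, then $\rho(X,E_t)<\delta\sqrt p/2$, and hence $\tr(E_tX)>\delta p/2=1/32$. This happens for at most $32$ indices, and for each of them $\|\nabla o_t\|\le32\sup s'/\sqrt\delta$ by \eqref{eq:gate}. From \eqref{eq:a} we get $\|Z\|\le a/20$. Thus $R':=R-Z$ satisfies $\|R'\|\le a/10\le\delta\sqrt p/10$.

\emph{Step 1: preliminary bounds.} By \eqref{eq:grad}, $0\le\tr(E_0S)=\tr(E_0X)+\tr(E_0R')-\lambda p$. Therefore $\lambda\le17\delta$. The identity $\tr(PSX)=0$ reads
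\[
(1-\lambda)\tr(PX)=2X_{00}-4X_{00}^2-\|PXP'\|^2+a\sum_tb_t\zeta_t-\tr(PR'X).
\]
Here $b_t=O(\sqrt\delta)$, and $b_t=0$ unless $\zeta_t$ lies in a fixed bounded interval. So the right side is at most $1/4+O(T\delta)+O(\sqrt\delta)$. For small $c_0$ this gives $\tr(PX)\le1/2$, that is, $\tr(P'X)\ge1/2$.

Put $Y:=P'X$. The identity $\tr(P'SX)=0$ gives
\begin{equation}\label{eq:mult}
\lambda\tr(P'X)\ge\|Y\|^2-\|R'\|\,\|Y\|+\Big\langle D-\frac\gamma2\sum_t\chi_tB_t,\,X\Big\rangle .
\end{equation}
The right side is at least $(\|Y\|^2-\|R'\|^2-\gamma)/2$. Since $\lambda\le17\delta$ and $\tr(P'X)\in[1/2,1]$, we obtain $\|Y\|^2=O(\delta)$ and $|\lambda|=O(\delta)$. Moreover, $0\le\langle u_0,Su_0\rangle\le4X_{00}-1+\|R'\|-\lambda$. So, for small $c_0$,
\begin{equation}\label{eq:apriori}
|\lambda|\le1/10,\qquad\|Y\|^2\le a/10,\qquad X_{00}\ge1/5 .
\end{equation}

\emph{Step 2: completed stages.} For $t\ge1$, the identity $\langle Su_t,Xu_0\rangle=0$ reads
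\[
(1-\lambda)a\zeta_t=\tfrac12b_tX_{00}-\langle Yu_t,Yu_0\rangle-\langle R'u_t,Xu_0\rangle .
\]
By \eqref{eq:apriori}, $(1-\lambda)\zeta_t\ge b_t/(10a)-1/5$. As $b_t\ge0$, we get $\zeta_t>-1$. Suppose that $\zeta_t\le3$ and $o_t+s(\zeta_t-1)+s(\zeta_{t+1}-1)\ge1$. Then $b_t\ge40a$, so $\zeta_t\ge3.8/1.1>3$, a contradiction. Therefore
\begin{equation}\label{eq:imp}
o_t=1\ \text{ or }\ \zeta_t\ge2\ \text{ or }\ \zeta_{t+1}\ge2\quad\Longrightarrow\quad\zeta_t>3 .
\end{equation}

\emph{Step 3: the first incomplete stage.} Suppose that $\zeta_T\le3$, and let $\tau\ge1$ be the first index with $\zeta_\tau\le3$. By \eqref{eq:imp} and induction, $\zeta_t<2$ for all $t\ge\tau$. Since $\zeta_t\ge3$ for $t<\tau$, we have $\chi_t={\bf 1}_{t=\tau}$. Now use \eqref{eq:DBE} and $\langle E_\tau,X\rangle\le\sqrt p\,\|Y\|$ in \eqref{eq:mult}:
\[
\lambda\tr(P'X)\ge\|Y\|^2-5\delta\sqrt p\,\|Y\|\ge-\tfrac{25}4\delta^2p=-\tfrac{25}{64}\delta .
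\]
Hence $\lambda\ge-\delta$. By \eqref{eq:DBE} and \eqref{eq:grad},
\[
0\preceq E_\tau SE_\tau=E_\tau(X+R')E_\tau-(2\delta+\lambda)E_\tau ,
\]
so $E_\tau(X+R')E_\tau\succeq\delta E_\tau$. Thus $\rho(X,E_\tau)\le\|R'\|\le\delta\sqrt p/10$, which gives $o_\tau=1$. Then \eqref{eq:imp} yields $\zeta_\tau>3$, a contradiction.
\end{proof}

\subsection{Lower complexity bounds}
We can now prove the main result.

\begin{theorem}\label{th:main}
There is a universal $c>0$ with the following property. Let $0<\Delta\le L\le G$ and $0<\eps\le\sqrt{cL\Delta}$. There is $n_0$, bounded by a fixed polynomial in $G/\eps$, such that for every $n\ge n_0$ and a suitable $X^0\in C$ the following holds. For every method that makes at most
\[
c\,\frac{L^{7/2}G^{1/2}\Delta}{\eps^5}\ \text{ product calls},\qquad\text{or at most}\qquad c\,\frac{L^3\Delta}{\eps^4}\ \text{ eigenvector calls},
\]
there is $f\in{\cal F}$ on which its output $\hat X$ satisfies $\res(\hat X)>\eps$ with probability at least $9/10$.
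\end{theorem}
\begin{proof}
\emph{Step 1: the instance.} Set
\[
p:=\Big\lfloor\Big(\frac{\omega L}{160L_0\eps}\Big)^2\Big\rfloor,\qquad T:=\Big\lfloor\frac{c_0\Delta}{L\delta}\Big\rfloor,\qquad\Gamma:=\frac{L_0G}{2L},\qquad f:=\frac L{L_0}F .
\]
For small $c$ we have $p\ge20$, $T\ge1$ and $\Gamma\ge4\gamma$. Moreover, $T\delta\le c_0$ and $a\ge40L_0\eps/L$. Lemma~\ref{le:smooth} gives $f\in{\cal F}$.

Let $N_1:=J-1$ for product calls and $N_1:=\lfloor p/5\rfloor$ for eigenvector calls, and put $N:=TN_1$. We have $p=\Theta(L^2/\eps^2)$, $T=\Theta(L\Delta/\eps^2)$ and $\Gamma/\gamma=\Theta(GL/\eps^2)$. So $N$ exceeds the stated budget when $c$ is small, and we may assume that the method makes exactly $N$ calls. Choose all $u_t$ and $Q_t$ independently and uniformly. It suffices to bound the success probability averaged over this choice.

\emph{Step 2: a surrogate run.} Call $X\in C$ \emph{$t$-blocked} if $\zeta_j\le1$ and $\rho(X,E_j)\ge\delta\sqrt p/2$ for $t\le j\le T$. Let $F_t$ be obtained from \eqref{eq:F} by replacing $o_j$, $s(\zeta_j-1)$ and $s(\zeta_j-2)$ by zero for all $j\ge t$, also inside the switches. At a $t$-blocked point these functions vanish together with their gradients, so $F=F_t$ and $\nabla F=\nabla F_t$ there. Among the hidden data, $F_t$ involves only $D$, the matrices $B_1,\dots,B_t$, and $u_j,E_j$ for $j<t$.

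Divide the calls into $T$ consecutive phases of $N_1$ calls, and assign the output to phase $T$. In the \emph{surrogate run}, the value and the gradient at a point submitted in phase $t$ are those of $(L/L_0)F_t$. Suppose that each point of this run, including the output, is $t$-blocked for its phase $t$. Then, by induction on the calls, the true run coincides with the surrogate run.

\emph{Step 3: the surrogate run is blocked.} Fix a point $X$ of phase $t$ in the surrogate run, and an index $j\ge t$. The point $X$ is independent of $u_j$. So $\mathbb E\langle u_j,Xu_0\rangle^2\le1/d$, and $\zeta_j>1$ has probability at most $1/(a^2d)$.

To bound $\rho(X,E_j)$, let a player of the game with $Q=Q_j$ simulate the run until $X$ is chosen. The player draws the randomness of the method, all $u_i$, and all $Q_i$ with $i\ne j$. It makes move (M3) at the start of phase $j$, if that phase is reached. By moves (M1), it keeps in $K$ the $H_j$-components of all submitted and returned vectors. Let $\tilde Q$ act as $Q_j$ on $H_j$ and as the identity on $H_j^\perp$. For each available matrix $A$ the player knows $\tilde QA\tilde Q^T$, and hence $\langle D_j,A\rangle$. So it can supply all the required function values.

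For a product call with vector $v$, the only unknown term is $D_jv$. It is obtained by one multiplication.

For an eigenvector call, the player knows $\tilde Qv$ and the whole matrix $\tilde QM\tilde Q^T$, where $M$ is formed from the surrogate gradients. It can therefore compute $\lambda_i(M)$ and the projection $x$ of $\tilde Qv$ onto the corresponding eigenspace of $\tilde QM\tilde Q^T$. Let ${\cal U}\subset H_j$ be the smallest $\bar D$-invariant subspace containing $Q_jK$. The subspace ${\cal U}\oplus H_j^\perp$ contains $\tilde Qv$ and is invariant under $\tilde QM\tilde Q^T$. Indeed, apart from multiples of $I$ and $\bar D$, every term of this matrix has its range in that subspace, because $\bar B$ occurs only after (M3). A spectral projector is a polynomial in the matrix, so the $H_j$-component of $x$ lies in ${\cal U}$. One move (M2) now gives the answer $\tilde Q^Tx$.

The player outputs the principal block of $X$ on $H_j$, which determines $\rho(X,E_j)$. It has made at most $\ell:=3N+1$ moves, with at most $N_1$ moves (M2) after (M3). So Lemma~\ref{le:game} applies, in case (a) for product calls and in case (b) for eigenvector calls. By a union bound, the probability that some point is not blocked is at most
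\[
(N+1)\,T\Big(\frac{2^{16}(J+1)p\ell}m+\frac1{a^2m}\Big).
\]
This is at most $1/10$ for some $m\ge2(\ell+p)$ bounded by a fixed polynomial in $G/\eps$. Take $n_0:=1+p+2T(J+1)m$. Larger dimensions are obtained by enlarging $U_1$.

\emph{Step 4: conclusion.} With probability at least $9/10$, the true output $\hat X$ has $\zeta_T\le1$. Suppose that also $\res(\hat X)\le\eps$, and let $X^+:={\cal P}_C(\hat X-\nabla F(\hat X)/L_0)$. Then $\|X^+-\hat X\|\le\eps/L\le a$, so $\zeta_T\le2$ at $X^+$. On the other hand, $X^+$ minimizes $\langle\nabla F(X^+)+R,\cdot\rangle$ over $C$, where
\[
R:=\nabla F(\hat X)-\nabla F(X^+)+L_0(X^+-\hat X),\qquad\|R\|\le2L_0\eps/L\le a/20 .
\]
This contradicts Lemma~\ref{le:stat}.
\end{proof}

\begin{corollary}\label{co:gap}
Let $0<\Delta\le L\le G$ and $0<\kappa\le c\Delta$. Let $n\ge n_0$ and $X^0$ be as in Theorem~\ref{th:main} for $\eps=\sqrt{L\kappa}$. A method that reaches $\gap\le\kappa$ with probability at least $1/2$ on every $f\in{\cal F}$ needs, in the worst case, $\Omega(L\Delta G^{1/2}\kappa^{-5/2})$ product calls or $\Omega(L\Delta\kappa^{-2})$ eigenvector calls.
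\end{corollary}
\begin{proof}
By \eqref{eq:gapres}, such a method reaches $\res\le\sqrt{L\kappa}$. Apply Theorem~\ref{th:main}.
\end{proof}

\section{Conclusions}\label{sec:conc}
For $\Delta\le L\le G$, small $\eps$ and large $n$, Theorems~\ref{th:up} and~\ref{th:main} determine the eigenvector complexity of problem \eqref{eq:P} up to a constant factor, and its matrix--vector complexity up to a logarithmic factor. Proposition~\ref{pr:FW} and Corollary~\ref{co:gap} do the same for the Frank--Wolfe gap. In this regime, truncated projections are an optimal way to use eigenvectors, and reusing spectral information cannot improve the worst-case exponents.

Some assumption on the dimension is necessary, since $n$ product calls reveal a whole gradient. We have not tried to minimize $n_0$. The lower bounds do not cover infeasible query points, second derivatives, or function values at points that are not available. They also rely on nonconvexity, so they are consistent with the small ranks observed in \cite{AFP} on least squares problems. We leave open the need for the logarithmic factor and the complexity in intermediate dimensions.

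\end{document}
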